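# On the relaxation of charge in anisotropic extracellular media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the charge relaxation in the neuroelectrodynamics of beim Graben and Rodrigues survives anisotropy. We consider smooth, freely evolving clouds of one ion species in a homogeneous medium filling $\mathbb R^3$, with or without diffusion. Let $K>1$ be the ratio of the extreme eigenvalues of mobility relative to permittivity. Starting from a sharp inequality for second-order Riesz transforms of nonnegative functions, we show that the $L^p$ norm of every cloud is nonincreasing if and only if $p\le(\sqrt K+1)/(\sqrt K-1)$. With diffusion, this yields global smooth solutions for $K\le25$. We then construct layered clouds in which like charges focus. Above a second explicit exponent, their $L^p$ norm grows by any prescribed factor within any prescribed time, although the initial density is at most one. The two exponents differ by a factor below $6$ for all $K$, and below $1.17$ for $K$ close to one.

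## 1 Introduction

Since the work of Nernst and Planck around 1890, ionic currents have been described as a sum of diffusion and electric drift. In neuroscience this description enters the theory of extracellular field potentials [1]. Beim Graben and Rodrigues [2] combined it with charge conservation and Gauss' law in order to couple neural fields to the extracellular fluid. Their medium has a *mobility tensor* $\mu$ and a separate *permittivity tensor* $\epsilon$, and its conductivity $\mu\rho$ is proportional to a single charge density $\rho$. Their general equation for $\rho$ contains the commutator $[\epsilon,\mu]$. For a homogeneous isotropic medium they reduce it to an equation of Fokker–Planck type with a damping term proportional to $\rho^2$.

This damping has a strong classical consequence. In suitable units, a freely evolving cloud obeys the *relaxation law* $\rho\le1/t$, whatever its initial shape (see [3, 4] for the case without diffusion). However, nervous tissue can be far from isotropic: conductivity ratios of about nine have been measured in white matter [5]. It is therefore natural to ask how far the isotropic reduction, or at least its relaxation law, can be extended.

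Several studies come close to this question. Hömberg, Lasarzik and Plato [6] construct global weak solutions of an electrokinetic system with two different tensors. Rosenzweig and Serfaty [7] prove decay for sub-Coulomb flows with a mobility matrix, under a pointwise sign condition that fails in our setting. Cantero et al. [8] treat velocities that are linear images of the Coulomb field, but for a transport equation in which the density cannot grow. Elgindi and Masmoudi [9] show that Riesz transforms can destroy $L^\infty$ estimates in related fluid equations.

A positive answer for some exponents follows from harmonic analysis. Let $K$ be the ratio of the extreme eigenvalues of $\epsilon^{-1}\mu$. Burkholder's inequality [10], transferred to Riesz transforms in [11, 12], implies that $\|\rho\|_p$ is nonincreasing for $p\le(K+1)/(K-1)$. Choi's refinement [13] has the same leading order $2/(K-1)$ as $K\to1$. We shall see that this is only half of the true range.

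In this paper we treat smooth solutions for one ion species in a homogeneous medium filling $\mathbb R^3$, with $K>1$. Two exponents govern the answer:

$$
p_-=\frac{\sqrt K+1}{\sqrt K-1},\qquad p_+=1+\frac1{\sup_{\tau>0}g(\tau)},\qquad g(\tau)=\frac{1-e^{-K\tau}}{K(e^\tau-1)}-e^{-K\tau}. \tag{1}
$$

Section 2 shows that $\|\rho\|_p$ is nonincreasing for all solutions exactly when $p\le p_-$ (Theorem 1). For $p<p_-$ the relaxation law survives in $L^p$, and with diffusion all solutions are global if $K\le25$ (Theorem 2). Sections 3 and 4 construct solutions showing that for $p>p_+$ neither the relaxation law nor a bound $\|\rho(t)\|_p\le C\|\rho_0\|_p$ holds with any constant (Theorem 3).

The methods have well-known ancestors. The function $U$ in Sec. 2.1 is adapted from Burkholder's [10], and the passage to Riesz transforms by heat flow follows [11]. Section 2.2 uses Faraco's staircase laminates [14, 15], which were applied to Riesz transforms in [16]. The number $p_-+1$ is also the critical exponent of planar conductivity problems [17, 18]. Section 4 uses weakly nonlinear geometric optics [19], and growth through successively finer layers is familiar from work on the Euler equations [20]. To our knowledge, the sharp inequality (7) and the layer dynamics leading to $p_+$ are new.

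## 2 Extracellular Space Model

The laws from which [2] derives its charge density equation are

$$
j=-\theta\mu\nabla\rho+\rho\mu E,\qquad \partial_t\rho+\nabla\cdot j=0,\qquad \nabla\cdot(\epsilon E)=\rho,\qquad E=-\nabla\varphi .
$$

Here $\theta\ge0$ is the constant in Einstein's relation. We regard these laws as a closed system without neural input, and take $\mu$ and $\epsilon$ constant, symmetric and positive definite. A linear change of the position $r$ by $\epsilon^{1/2}$, a rotation and a change of the time unit give

$$
\partial_t\rho+\nabla\cdot(\rho u)=\theta\,\nabla\cdot\mu\nabla\rho,\qquad u=\mu E=-\mu\nabla\varphi,\qquad \varphi=(-\Delta)^{-1}\rho, \tag{2}
$$

with $\mu=\operatorname{diag}(\mu_1,\mu_2,\mu_3)$ and $1=\mu_1\le\mu_2\le\mu_3=K$. We assume $K>1$ and use the following quantities:

- the *total charge* $Q=\int\rho$;
- the *mean densities* $M_p=\big(Q^{-1}\int\rho^p\big)^{1/(p-1)}$ for $1<p<\infty$, which increase to $\sup\rho$ as $p\to\infty$;
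- the *expansion operator* $T$ with Fourier symbol $\xi\cdot\mu\xi/|\xi|^2$, so that $\nabla\cdot u=T\rho$.

A *solution* always means the maximal smooth, rapidly decreasing solution with a nonzero datum $0\le\rho_0\in C_c^\infty(\mathbb R^3)$. We use the standard local theory, which follows by the energy method [21, Ch. 3] from $\frac d{dt}\|\rho\|_{H^s}\le C\|\nabla E\|_\infty\|\rho\|_{H^s}$. The solution is unique and nonnegative, conserves $Q$, and continues as long as $\|\nabla E\|_\infty$ stays bounded. For $\theta>0$ a bound on $\|\rho\|_\infty$ suffices, by parabolic regularity. For $\theta=0$ the support stays compact.

Multiplying (2) by $p\rho^{p-1}$ and integrating gives

$$
\frac d{dt}\int\rho^p=\theta p\int\rho^{p-1}\,\nabla\cdot\mu\nabla\rho-(p-1)\int\rho^p\,T\rho . \tag{3}
$$

In an isotropic medium $T$ is the identity. In general we need the best lower bound for the last integral.

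### 2.1 General Inequality

Fix $p>1$ and put $k=(p+1)/(p-1)$, so that $p-1=2/(k-1)$. For $x\ge0$ and $y\in\mathbb R$ define

$$
U(x,y)=\begin{cases}x^py, & y\ge0,\\ y\,(x-y/k^2)^p, & -kx\le y\le0,\\ -k^{1-p}\,x\,(x-y)^p, & y\le-kx.\end{cases} \tag{4}
$$

This function is continuous and homogeneous of degree $p+1$. The adjacent pieces both have $\partial_yU=1$ at $(1,0)$, and both have $\partial_yU=p(1+1/k)^{p-1}$ at $(1,-k)$. By homogeneity, $U$ is $C^1$ for $x>0$.

Moreover $U\le x^py$. This is clear for the first two pieces. For the third it follows from $(x-y)^p\ge|y|^p\ge(kx)^{p-1}|y|$.

Next, $U$ is convex in every direction $(1,v)$ with $1\le v\le k^2$. It suffices to check the second derivative along this direction on each piece. On the first piece it is $px^{p-2}[(p-1)y+2vx]\ge0$. On the second, with $w=x-y/k^2$ and $w'=1-v/k^2\ge0$, it is

$$
p\,w^{p-2}w'\,[\,2vw-(p-1)|y|w'\,].
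$$

This is nonnegative because $w\ge|y|(k+1)/k^2$ and $(p-1)w'\le2(k+1)/k^2$. On the third it is

$$
k^{1-p}p\,(v-1)(x-y)^{p-2}\,[\,2(x-y)-(p-1)(v-1)x\,].
$$

This is nonnegative because $x-y\ge(k+1)x$ and $(p-1)(v-1)\le2(k+1)$.

On the convex set $\mathcal C=\{(x,m):0\le x\le1,\ x^p\le m\le x\}$ we now introduce

$$
B(x,m)=\inf_y\,[\,my-U(x,y)\,].
$$

Taking $y=0$ gives $B\le0$, and $U\le x^py$ gives $B(x,x^p)=0$. Also $B\ge-kx$. Indeed, the bracket is nonnegative for $y\ge0$ and at least $-kx$ for $-k\le y\le0$. For $y\le-k$ it is again nonnegative, since $-U\ge k^{1-p}x|y|^p\ge m|y|$. Finally, for $1\le v\le k^2$ the function

$$
B(x,m)-vxm=\inf_s\,[\,ms-U(x,s+vx)\,] \tag{5}
$$

is an infimum of concave functions of $(x,m)$, hence concave.

Suppose for the moment that $K\le k^2$. Let $P_i$ be Gaussian averaging in the $i$th coordinate, with symbol $e^{-h\xi_i^2/2}$. For an integrable pair $(f_1,f_2)$ with values in $\mathcal C$, Jensen's inequality applied to (5) with $v=\mu_i$ yields

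$$
\int B(P_if_1,P_if_2)\ge\int B(f_1,f_2)-\mu_i\int f_2\,(1-P_i^2)f_1 . \tag{6}
$$

Start from $(f,f^p)$, where $f$ is integrable and $0\le f\le1$. Apply $P_1,P_2,P_3$ cyclically $n$ times and add the inequalities (6). The initial integral of $B$ is zero and the final one is nonpositive. Hence $\int f^p\,T_{h,n}f\ge0$, where $T_{h,n}$ has the symbol

$$
\big[\mu_1(1-q_1)+\mu_2q_1(1-q_2)+\mu_3q_1q_2(1-q_3)\big]\sum_{l=0}^{n-1}(q_1q_2q_3)^l,\qquad q_i=e^{-h\xi_i^2}.
$$

This symbol lies in $[0,K]$. It tends to $\xi\cdot\mu\xi/|\xi|^2$ as first $n\to\infty$ and then $h\to0$. Plancherel's theorem gives $\int f^p\,Tf\ge0$.

For arbitrary $K$, put $c_p=1-(K-1)/(k^2-1)$. The tensor $(\mu-c_pI)/(1-c_p)$ has extreme eigenvalues $1$ and $k^2$, so the preceding result applies to it. By homogeneity we obtain, for all $0\le f\in L^1\cap L^\infty$,

$$
\int f^p\,Tf\ \ge\ c_p\int f^{p+1},\qquad c_p=1-(K-1)\frac{(p-1)^2}{4p}. \tag{7}
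$$

### 2.2 Optimality

If $c_p<c<1$, the tensor $(\mu-cI)/(1-c)$ has smallest eigenvalue $1$ and largest eigenvalue above $k^2$. To prove that $c_p$ is optimal, it therefore suffices to assume $K>k^2$ and to find $0\le f\in C_c^\infty$ with $\int f^p\,Tf<0$.

We use the following *splitting*. Suppose that $(f,Tf)$ is constant on a bounded open set $\Omega$. Suppose also that this constant is a convex combination of two points in $\{x>0\}$ whose difference is parallel to $(1,\mu_i)$. Add to $f$ the function $\Delta[N^{-2}\zeta(r)P(Nr_i)]$, where $\zeta\in C_c^\infty(\Omega;[0,1])$ and $P$ is smooth and periodic. The pair $(f,Tf)$ is unchanged outside $\Omega$. Inside it changes by

$$
\zeta P''(Nr_i)\,(1,\mu_i)+O(1/N),
$$

with no error in the interior of $\{\zeta=1\}$.

Choose $\zeta=1$ on most of $\Omega$. Choose $P''$ with mean zero, lying between the two required increments and equal to one of them on most of each period. For large $N$, the new pair takes the two prescribed values on open sets whose volume fractions are as close as we like to the convex weights. On the remainder it stays within $O(1/N)$ of the segment, so $f$ stays nonnegative. Any finite sequence of splittings can thus be carried out with an arbitrarily small error in $\int f^p\,Tf$.

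Introduce the coordinates $a=\sqrt K(x-y)$ and $b=Kx-y$. The direction $(1,1)$ preserves $a$, and $(1,K)$ preserves $b$. In the sector $a>0$, $K^{-1/2}<b/a<K^{1/2}$, we have $x>0>y$. Fix $\ell\in(k,\sqrt K)$ and $\lambda\in(1,\ell)$. One *round* consists of the two splittings

$$
(s,s)\to\{(s/\ell,s),\ (\lambda s,s)\},\qquad (\lambda s,s)\to\{(\lambda s,\lambda s/\ell),\ (\lambda s,\lambda s)\},
$$

written in the coordinates $(a,b)$ with $s>0$. All these points lie in the sector. The point $(\lambda s,\lambda s)$ receives the weight

$$
\omega=\frac{\ell-\lambda}{\lambda(\ell\lambda-1)} .
$$

At $\lambda=1$ we have $\omega\lambda^{p+1}=1$, with logarithmic derivative $\frac{2k}{k-1}-\frac{2\ell}{\ell-1}>0$. We may therefore fix $\lambda$ with $\omega\lambda^{p+1}>1$.

Begin with a radial $0\le f\in C_c^\infty$ that equals $1$ on a ball. There $(f,Tf)=(1,\bar\mu)$ with $\bar\mu=\frac13\operatorname{tr}\mu<K$. Split this value along $(1,K)$ into the points with $x=2$ and $x=(K-\bar\mu)/(K+\sqrt K)$. The latter satisfies $a=b>0$. Perform $n$ rounds starting from it.

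The points left behind in these rounds contribute negatively to $\int f^p\,Tf$. The last point contributes a fixed negative multiple of $(\omega\lambda^{p+1})^n$. All other contributions are independent of $n$. Hence the integral is negative for large $n$.

Finally, insert $\rho_0=Af$ into (3) at $t=0$. As $A\to\infty$, the diffusion term is of order $A^p$ and the last term is of order $A^{p+1}$. Since $c_p\ge0$ is equivalent to $p\le p_-$, we have proved the following.

**Theorem 1.** *Let $K>1$, $\theta\ge0$ and $1<p<\infty$. Every solution of (2) satisfies*

$$
\frac d{dt}\int\rho^p+\frac{4(p-1)}p\,\theta\int|\nabla\rho^{p/2}|^2\le-(p-1)\,c_p\int\rho^{p+1}. \tag{8}
$$

*The constant $c_p$ cannot be increased in (7) or in (8), even if the gradient term is dropped. The norm $\|\rho(t)\|_p$ is nonincreasing for all solutions if and only if $p\le p_-$.*

### 2.3 Field Potentials

Jensen's inequality for the probability density $\rho/Q$ gives $\int\rho^{p+1}\ge QM_p^p$. For $p<p_-$, Eq. (8) thus entails $\dot M_p\le-c_pM_p^2$, whence $M_p\le1/(c_pt)$.

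This controls the observable fields. Splitting the Coulomb integrals at distance $L$ gives

$$
\|\varphi\|_\infty\le C\big(QL^{-1}+L^{2-3/p}\|\rho\|_p\big)\quad(p>\tfrac32),\qquad \|E\|_\infty\le C\big(QL^{-2}+L^{1-3/p}\|\rho\|_p\big)\quad(p>3).
$$

We take $L=(Qt)^{1/3}$, and note that $p_->\frac32$ for $K<25$ and $p_->3$ for $K<4$.

Now let $\theta>0$ and $K\le25$, so that $c_{3/2}\ge0$. Then (8) bounds $\rho^{3/4}$ in $L^\infty_tL^2\cap L^2_t\dot H^1$, and hence in $L^{10/3}$ of space-time. Thus $\int\|\rho\|_{5/2}^{5/2}\,dt$ is finite over the whole lifespan. The inequalities of Hölder, Gagliardo–Nirenberg and Young give

$$
|c_2|\,\|\rho\|_3^3\le C\|\rho\|_{5/2}\|\rho\|_2^{4/5}\|\nabla\rho\|_2^{6/5}\le\theta\|\nabla\rho\|_2^2+C_\theta\|\rho\|_{5/2}^{5/2}\|\rho\|_2^2 .
$$

By (8) with $p=2$ and Gronwall's lemma, $\|\rho\|_2$ stays bounded, and so does $\|u\|_6$. Duhamel's formula then yields

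$$
\|\rho(t)\|_\infty\le\|\rho_0\|_\infty+C\int_0^t(t-s)^{-3/4}\|\rho(s)\|_\infty\,ds .
$$

Hence $\|\rho\|_\infty$ is bounded on bounded time intervals, and the solution continues. We collect these results.

**Theorem 2.** *Let $K>1$ and $\theta\ge0$. Throughout its lifespan, every solution of (2) satisfies*

$$
M_p(t)\le\frac1{c_pt}\ \ (1<p<p_-),\qquad \|\varphi(t)\|_\infty\le C\frac{Q^{2/3}}{t^{1/3}}\ \ (K<25),\qquad \|E(t)\|_\infty\le C\frac{Q^{1/3}}{t^{2/3}}\ \ (K<4),
$$

*with $C$ depending only on $K$. If $\theta>0$ and $K\le25$, every solution is global.*

## 3 Layer Model

The example of Sec. 2.2 makes $\|\rho\|_p$ increase for a moment only. It leaves open whether the relaxation law holds with a larger constant. To exclude this for large $p$, we must follow finely layered clouds over a whole time interval $[0,t_*]$. We first study an exactly solvable model, which Sec. 4 derives from (2).

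### 3.1 Simplification

A *history* is a continuous diagonal matrix $H(t)$, $0\le t\le t_*$, with positive trace. It represents the field gradient $\nabla E$ seen by a moving parcel of charge. To it we attach

- the *density* $n(t)=\operatorname{tr}H(t)$;
- the *clock* $\tau(t)=\int_0^tn$;
- a *weight* $W>0$, which represents the parcel's share of the total charge.

Fix $\kappa\in(0,1)$. A *step* $(i,z)$, with $i\in\{1,3\}$ and $z>0$, divides the parcel into thin layers normal to the unit vector $\mathbf e_i$. It then follows those layers whose initial density is $z$ times the mean. By definition, the step replaces $(H,W)$ by

$$
H'=H+n\,\big[Z(z,\mu_i\tau)-1\big]\,\mathbf e_i\otimes\mathbf e_i,\qquad W'=(1-\kappa)\min(1,z)\,W, \tag{9}
$$

where

$$
Z(z,V)=\frac{z}{1+(z-1)(1-e^{-V})}=\frac{\partial}{\partial V}\ln\big[1+z(e^V-1)\big].
$$

Thus $n'=nZ(z,\mu_i\tau)$. Integrating this, with $v=\mu_i$, gives

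$$
n'(0)=z\,n(0),\qquad e^{v\tau'}-1=z\,(e^{v\tau}-1),\qquad \frac{n'(t_*)}{n(t_*)}=\frac{1-e^{-v\tau'(t_*)}}{1-e^{-v\tau(t_*)}} . \tag{10}
$$

We call the step *admissible* if $n(0)\max(z,2/\kappa)<1$. This condition will keep the initial density below one in all layers, including those we do not follow. Our starting point is an expanding slab,

$$
H(t)=\frac{n_0}{1+n_0t}\,\mathbf e_1\otimes\mathbf e_1,\qquad W=\tfrac14,\qquad 0<n_0<1. \tag{11}
$$

### 3.2 Amplification

Suppose the final clock $\tau(t_*)$ equals $\alpha$, and let $\beta>\alpha$. A *cycle* consists of the steps $(1,z_1)$ and $(3,z_3)$, where

$$
z_1=\frac{e^\beta-1}{e^\alpha-1}>1,\qquad z_3=\frac{e^{K\alpha}-1}{e^{K\beta}-1}<1 .
$$

By (10), the first step moves the final clock to $\beta$ and the second returns it to $\alpha$. The cycle can therefore be repeated.

Since $\partial_\tau\ln(e^{v\tau}-1)=v/(1-e^{-v\tau})$ increases with $v$, we have $z_1z_3<1$. Thus a cycle lowers the initial density. It multiplies the weight by $(1-\kappa)^2z_3$, and the final density by

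$$
G=\frac{1-e^{-\beta}}{1-e^{-\alpha}}\cdot\frac{1-e^{-K\alpha}}{1-e^{-K\beta}} .
$$

With $g$ from (1), differentiation gives

$$
\frac{\partial}{\partial\beta}\ln\big(z_3G^{p-1}\big)\Big|_{\beta=\alpha}=\frac K{1-e^{-K\alpha}}\,\big[(p-1)g(\alpha)-1\big].
$$

Let $p>p_+$. Choose $\alpha$ with $(p-1)g(\alpha)>1$. Then choose $\beta$ close to $\alpha$, and $\kappa$ small, such that

$$
z_1\le2,\qquad (1-\kappa)^2z_3\,G^{p-1}>1 . \tag{12}
$$

Finally take $n_0<\kappa/4$ in (11).

It remains to bring the final clock to $\alpha$. The pair of steps $(1,2)$, $(3,\frac12)$ leaves $n(0)$ unchanged. It replaces $A=e^{\tau(t_*)}>1$ by

$$
\Big[\frac{1+(2A-1)^K}2\Big]^{1/K},
$$

which exceeds $A$ by strict convexity. This continuous map has no fixed point above one, so its iterates tend to infinity. After finitely many pairs the final clock exceeds $\alpha$, and one further step with $z<1$ makes it equal to $\alpha$.

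Now repeat the cycle. In every step we have $n(0)\le2n_0$ and $z\le2$, so all steps are admissible. By (12), finitely many admissible steps lead from (11) to pairs $(H,W)$ with

$$
W\,n(t_*)^{p-1}\ \text{ arbitrarily large}. \tag{13}
$$

To compare the two exponents, note that $s/(e^s-1)$ is convex. Its tangent at $s=1$, evaluated at $s=1/K$, gives $g(1/K)\ge(1-1/K)/(e(e-1))$. Consequently

$$
p_-=\frac{(\sqrt K+1)^2}{K-1},\qquad p_+\le1+\frac{e(e-1)K}{K-1}. \tag{14}
$$

As $e(e-1)<4.68$, we have $p_+/p_-<6$ for all $K>1$, and $p_+/p_-<1.17$ for $K$ close to one.

## 4 Continuum Model

We now realize the layer model by exact solutions of (2). Each step is performed on an exact solution, with a new layer frequency $N$ chosen after everything else. Constants in this section are independent of $N$, and estimates are uniform on $[0,t_*]$.

### 4.1 Stability

Let $\tilde\rho$ be a family of smooth, compactly supported functions indexed by $N$, with $\tilde\rho(0)\ge0$. Denote their fields by $\tilde E$ and their residuals by

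$$
R=\partial_t\tilde\rho+\nabla\cdot(\tilde\rho\mu\tilde E)-\theta\nabla\cdot\mu\nabla\tilde\rho ,
$$

where $\theta\ge0$ may depend on $N$. Assume that

$$
\|\nabla^{1+l}\tilde E\|_\infty\le CN^l,\qquad \|\nabla^{1+l}\Delta^{-1}R\|_4\le CN^{l-2}\qquad(l=0,1,2). \tag{15}
$$

Let $\rho_N$ be the solution with datum $\tilde\rho(0)$, field $E_N$ and velocity $u_N$. Put $F=E_N-\tilde E$ and $\delta=\nabla\cdot F=\rho_N-\tilde\rho$. Then

$$
\partial_t\delta+\nabla\cdot(\delta u_N)-\theta\nabla\cdot\mu\nabla\delta=-\nabla\cdot(\tilde\rho\mu F)-R . \tag{16}
$$

We work on the maximal interval on which $\|\nabla F\|_\infty\le1$. There $\nabla u_N$ and $\delta$ are bounded. Hence the operator $\mathcal L=\partial_t+u_N\cdot\nabla-\theta\nabla\cdot\mu\nabla$ satisfies $\frac d{dt}\|f\|_4\le C\|f\|_4+\|\mathcal Lf\|_4$, uniformly in $\theta$.

Because $F$ is a gradient, we have

$$
u_N\,\delta=\nabla\times(u_N\times F)+\nabla(u_N\cdot F)+O(|F|),\qquad \nabla(u_N\cdot F)=(u_N\cdot\nabla)F+O(|F|).
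$$

The projection $\nabla\Delta^{-1}\nabla\cdot$ is bounded on $L^4$, annihilates curls and fixes gradients. Applying $\nabla\Delta^{-1}$ to (16) therefore gives the first of the estimates

$$
\begin{aligned}
\|\mathcal LF\|_4&\le C\big(\|F\|_4+N^{-2}\big),\\
\|\mathcal L\delta\|_4&\le C\big(\|\delta\|_4+N\|F\|_4+N^{-1}\big),\\
\|\mathcal L\nabla\delta\|_4&\le C\big(\|\nabla\delta\|_4+N\|\delta\|_4+N^2\|F\|_4+1\big).
\end{aligned}
$$

The other two follow from (16) and its gradient. They use the Calderón–Zygmund bounds $\|\nabla^{1+l}F\|_4\le C\|\nabla^l\delta\|_4$, and their consequence $\|\delta\,\nabla^2u_N\|_4\le CN\|\delta\|_4+C\|\nabla\delta\|_4$.

Gronwall's lemma now bounds $N^2\|F\|_4+N\|\delta\|_4+\|\nabla\delta\|_4$. With $\|f\|_\infty\le C\|f\|_4^{1/4}\|\nabla f\|_4^{3/4}$ we obtain

$$
\|F\|_\infty\le CN^{-5/4},\qquad \|\nabla F\|_\infty\le CN^{-1/4}. \tag{17}
$$

For large $N$ this improves the assumption $\|\nabla F\|_\infty\le1$. Hence $\rho_N$ exists on all of $[0,t_*]$ and obeys (17) there.

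### 4.2 Lamination

Let $\rho$ be a solution on $[0,t_*]$ with $\theta=0$. Let $X(t,r_0)$ be the flow of $u$ and $Y(t,r)$ its inverse. Fix $i$ and put

$$
\xi=\nabla Y_i,\qquad v=\frac{\xi\cdot\mu\xi}{|\xi|^2},\qquad (\partial_t+u\cdot\nabla)V=v\rho,\quad V(0)=0 .
$$

Choose a cutoff $\zeta\in C_c^\infty(\{\rho_0>0\};[0,1])$ and a smooth positive $1$-periodic *profile* $\Pi$ with mean one. Let $m_0$ be the mean-zero primitive of $\Pi-1$. For $\sigma\in[0,1]$ and $V\ge0$ define $m(\sigma,V,\Theta)$ by

$$
m=\sigma e^{-V}m_0(\vartheta),\qquad \Theta=\vartheta+\sigma(1-e^{-V})\,m_0(\vartheta). \tag{18}
$$

Since $m_0'>-1$, the map $\vartheta\mapsto\Theta$ is a diffeomorphism. Thus $m$ is smooth and periodic in $\Theta$, and changing variables shows that its mean is zero. Differentiating (18) gives

$$
m_V+m\,m_\Theta+m=0,\qquad 1+m_\Theta=Z\big(1+\sigma m_0'(\vartheta),V\big). \tag{19}
$$

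Let $S$ be the mean-zero primitive of $m$ in $\Theta$. Our approximate solution is

$$
\tilde\rho=\rho-\Delta\psi,\qquad \psi=-N^{-2}\frac{\rho}{|\xi|^2}\,S\big(\zeta(Y),V,NY_i\big).
$$

The function $\psi$ has compact support, and

$$
\tilde E=E+N^{-1}\rho\,m\,\frac{\xi}{|\xi|^2}+O(N^{-2}),\qquad \nabla\tilde E=\nabla E+\rho\,m_\Theta\frac{\xi\otimes\xi}{|\xi|^2}+O(N^{-1}). \tag{20}
$$

In particular, $\tilde\rho(0)=z_N\rho_0+O(1/N)$, where

$$
z_N(r_0)=1+\zeta(r_0)\big[\Pi(Nr_{0,i})-1\big].
$$

This datum equals $\rho_0$ outside the support of $\zeta$. It has the same total charge as $\rho_0$, and it is nonnegative for large $N$.

The first condition in (15) is immediate. For the second, expand the residual as a finite sum $R=\sum_lN^{-l}R_l(t,r,NY_i)$. No positive power of $N$ occurs, because $(\partial_t+u\cdot\nabla)Y=0$. By (19) and (20),

$$
R_0=v\rho^2\,\partial_\Theta\big[m_V+(1+m_\Theta)m\big]=0 .
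$$

We claim that $R_1$ has mean zero in $\Theta$. The terms of $R$ that are linear in $\psi$ have mean zero, since $S$ does. The quadratic term is

$$
\nabla\cdot(\Delta\psi\,\mu\nabla\psi)=\nabla\cdot\mu\,\nabla\cdot\big(\nabla\psi\otimes\nabla\psi-\tfrac12|\nabla\psi|^2I\big).
$$

Averaging over $\Theta$ removes the fast parts of the two outer derivatives. The mean of this term is therefore $O(N^{-2})$, which proves the claim.

If $\hat R_1$ is the mean-zero primitive of $R_1$, it follows that

$$
R=\nabla\cdot\big(N^{-2}\hat R_1\,\xi/|\xi|^2\big)+O(N^{-2}),
$$

with supports in a fixed compact set. This gives (15) for $l=0$. The cases $l=1,2$ follow from $R=O(N^{-1})$ and $\nabla R=O(1)$.

Section 4.1 now provides an exact solution $\rho_N$, with flow $X_N$. By (17) and (20), $X_N=X+O(1/N)$. The phase $\Theta_N=NY_i(t,X_N)$ satisfies

$$
\dot\Theta_N=N\,\xi\cdot(u_N-u)=v\rho\;m\big(\zeta(r_0),V,\Theta_N\big)+O(N^{-1/4}),
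$$

where $v$, $\rho$ and $V$ may be evaluated along $X$. The curve (18) with $\sigma=\zeta(r_0)$ and $\vartheta=Nr_{0,i}$ solves this equation without the error term. By Gronwall's lemma, $\Theta_N$ stays within $O(N^{-1/4})$ of it. Combining (17), (19) and (20), we arrive at

$$
\nabla E_N(t,X_N)=\Big[\nabla E+\rho\,\big(Z(z_N(r_0),V)-1\big)\frac{\xi\otimes\xi}{|\xi|^2}\Big](t,X)+O(N^{-1/4}), \tag{21}
$$

uniformly in $r_0$. This is the continuum counterpart of (9).

### 4.3 Charge Focusing

Call $(H,W)$ *realizable* if for every $\eta>0$ there are a solution on $[0,t_*]$ with $\theta=0$ and $\rho_0<1$, and a bounded open set $\Omega$, such that

$$
\int_\Omega\rho_0>WQ,\qquad \big|\nabla E(t,X(t,r_0))-H(t)\big|<\eta\qquad(r_0\in\Omega,\ 0\le t\le t_*). \tag{22}
$$

We first show that an admissible step $(i,z)$ preserves realizability. Choose a profile with $\Pi\le\max(z,2/\kappa)$ that equals $z$ on an open interval $J$ of length $(1-\kappa)\min(1,1/z)$. This is possible because the mean required on the rest of the period lies in $(0,1/\kappa)$.

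Take a solution satisfying (22) with small $\eta$, so that $\rho_0>0$ on $\Omega$. Choose an open set $\Omega_1\Subset\Omega$ that still carries charge greater than $WQ$. Choose $\zeta$ supported in $\Omega$ and equal to one on $\Omega_1$.

Along trajectories from $\Omega$ we have $\dot\xi=-(\mu\nabla E)^{\mathsf T}\xi$ and $\xi(0)=\mathbf e_i$. Since $H$ is diagonal,

$$
\xi/|\xi|=\mathbf e_i+O(\eta),\qquad \rho=n+O(\eta),\qquad V=\mu_i\tau+O(\eta),
$$

with constants depending only on $H$, $\mu$ and $t_*$. Put $\Omega'=\{r_0\in\Omega_1:Nr_{0,i}\in J+\mathbb Z\}$. On this set $z_N=z$, so (21) equals $H'+O(\eta)+O(N^{-1/4})$.

As $N\to\infty$, the initial charge in $\Omega'$ tends to $z|J|\int_{\Omega_1}\rho_0>W'Q$. On the support of $\zeta$, the new datum is at most $(n(0)+O(\eta))\max\Pi+O(1/N)$, which is below one by admissibility. Choosing first $\eta$ small and then $N$ large shows that $(H',W')$ is realizable.

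Next we realize the slab (11). Let $\chi\in C_c^\infty(\mathbb R^3;[0,1])$ equal one on a ball $\Omega$ that carries more than half of $\int\chi$. If $\bar\rho$ is the solution with datum $\chi$, the solution with datum $\eta\chi$ is $\eta\bar\rho(\eta t,r)$. For small $\eta$ it exists on $[0,t_*]$, and along trajectories from $\Omega$

$$
\nabla E=O(\eta),\qquad \nabla Y_1=\mathbf e_1+O(\eta),\qquad \rho=\eta\,(1+O(\eta)),\qquad V=\eta t\,(1+O(\eta)).
$$

Laminate it as above with $i=1$ and $z=n_0/\eta$, using the profile constructed for $\kappa=\frac12$. Then $\Pi\le z$ and $z|J|=\frac12$. For large $N$ the new datum is below one, and $\Omega'$ carries more than a quarter of the charge. On $\Omega'$, (21) equals the history (11) up to $O(\eta)+O(N^{-1/4})$. Hence (11) is realizable.

By induction, all the pairs in (13) are realizable. For a solution satisfying (22) with small $\eta$, conservation of charge along the flow gives

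$$
\int\rho(t_*)^p=\int\rho_0(r_0)\,\rho\big(t_*,X(t_*,r_0)\big)^{p-1}dr_0\ \ge\ WQ\,\big(n(t_*)-3\eta\big)^{p-1}.
$$

Thus $Q^{-1}\int\rho(t_*)^p$ can be made arbitrarily large when $\theta=0$.

Finally let $\theta>0$, and fix one of these solutions $\rho$. Regarded as an approximate solution for the diffusion constant $\theta N^{-2}$, it satisfies (15). By (17), the exact solutions $\rho_N$ with the same datum exist on $[0,t_*]$ and converge uniformly to $\rho$. The dilated function $\rho_N(t,r/N)$ solves (2) with diffusion constant $\theta$. Dilation changes neither $\sup\rho_0$ nor $Q^{-1}\int\rho^p$. We have proved the following.

**Theorem 3.** *Let $K>1$, $\theta\ge0$ and $p_+<p<\infty$. For all $t_*>0$ and $\Lambda>0$ there is a nonzero $\rho_0\in C_c^\infty(\mathbb R^3)$ with $0\le\rho_0\le1$ whose solution of (2) is smooth on $[0,t_*]$ and satisfies*

$$
\int\rho(t_*)^p\ \ge\ \Lambda\int\rho_0\ \ge\ \Lambda\int\rho_0^p .
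$$

*In particular, $M_p(t_*)$, $\sup\rho(t_*)$ and $\|\rho(t_*)\|_p/\|\rho_0\|_p$ are unbounded over such data.*

## 5 Discussion

We have examined how far the isotropic charge equation of [2] extends to homogeneous anisotropic media. Its pointwise relaxation law holds exactly when $\mu$ is a scalar multiple of $\epsilon$. The vanishing of the commutator $[\epsilon,\mu]$ is not enough, since the two tensors commute in (2).

For every other medium, relaxation survives up to a finite exponent. Let $p_c$ be the supremum of all $p$ for which $tM_p(t)$ is bounded uniformly over all solutions. Theorems 2 and 3, together with (14), give

$$
\frac{(\sqrt K+1)^2}{K-1}\ \le\ p_c\ \le\ p_+\ \le\ 1+\frac{e(e-1)K}{K-1}.
$$

For $K=2$ one finds $p_-=3+2\sqrt2$ and $p_+=9$. For $K=9$, which white matter suggests if the permittivity is taken isotropic, $p_-=2$ and $p_+<5$. In that medium the field potential still obeys a universal bound and diffusive solutions stay smooth, while the peak density can be amplified without limit.

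These are statements about the single-species model. Real extracellular fluid contains several species and is nearly neutral, so we do not propose the layered clouds as a physiological mechanism. Theorem 3 also places no restriction on the total charge, and for $\theta>0$ our examples are very large clouds.

Two questions remain open here. Although $p_-$ is the exact threshold for monotonicity, we have located $p_c$ only within $[p_-,p_+]$. Likewise, $K=25$ is exactly where the scale-critical norm $\|\rho\|_{3/2}$ ceases to be monotone, but we have not decided whether diffusive solutions can become singular beyond it.
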